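# THE ALGEBRAIC DEGREE OF THE UNBALANCED PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the smallest order of a linear eigenvalue problem, with entries rational in the data, that solves the $n\times\ell$ unbalanced orthogonal Procrustes problem for generic data. This order is the number $N(n,\ell)$ of complex KKT points. For all $n>\ell\ge1$, we express $N(n,\ell)$ as a Taylor coefficient of an explicit rational function. A second, independent count bounds $N(n,\ell)$ in terms of Littlewood–Richardson coefficients, with equality when $\ell\le3$ or $\ell=n-1$. In particular, $N(n,2)=4(n-1)^2$ and $N(n,n-1)=4^{n-1}$. We also prove that the Galois group of the generic problem is the full symmetric group whenever $n>\ell$. Consequently, for $n\ge3$ and a dense set of rational data, no finite sequence of arithmetic operations, radicals, and eigenvalue problems of order less than $N(n,\ell)$ yields the exact optimal value.

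**Key words.** Procrustes problem, Stiefel manifold, eigenvalue problem, algebraic degree, Galois group

**AMS subject classifications.** 65F15, 90C26, 14C17, 14N10

## 1. Introduction

Let $C\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times\ell}$ with $n\ge\ell$. The orthogonal Procrustes problem asks for a matrix $X$ with orthonormal columns that minimizes $\|CX-D\|_F$. With $A=C^{\mathrm T}C$ and $B=-C^{\mathrm T}D$, it reads

$$\min_{X\in\mathbb R^{n\times \ell},\ X^{\mathrm T}X=I_\ell}\ \{f(X):=\operatorname{tr}(X^{\mathrm T}AX)+2\operatorname{tr}(X^{\mathrm T}B)\}.\tag{1.1}$$

Shifting $A$ by a multiple of $I_n$ changes $f$ by a constant, so we allow any symmetric $A$. The problem is *balanced* if $n=\ell$ and *unbalanced* if $n>\ell$.

Two cases of (1.1) have classical direct solutions. The balanced problem needs one singular value decomposition [16]. The case $\ell=1$, the trust-region subproblem, needs one eigenvalue problem of order $2n$ [1, 8]. For $1<\ell<n$, Eldén and Park [6] derived a matrix secular equation. Zhang, Yang, Shen, and Ying [19] recast (1.1) as an eigenvector-dependent nonlinear eigenvalue problem, which they treat by a self-consistent field (SCF) iteration, that is, by an infinite sequence of eigenvalue problems of order $n$. Their work leads to a basic question: *can finitely many eigenvalue problems solve (1.1) exactly, and how large must they be?*

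The answer depends on the *algebraic degree* $N(n,\ell)$ of (1.1), the number of complex KKT points for generic data. The analogous number is known for semidefinite programming [10, 15] and for generic polynomial programs [14]. The latter result bounds $N(n,\ell)$ by a quantity of order $n^{\ell(\ell+1)/2}$ for fixed $\ell$. The degree of the Stiefel manifold [2] and the count for $A=I_n$ [4] are also known. Shu [18] recently proved that (1.1) is NP-hard, even for $\ell=n-1$, and noted that its algebraic complexity has not been characterized exactly. The difficulty is that the constraint is far from generic, so the standard counts include solutions at infinity.

This paper makes three contributions.

(i) We give a formula for $N(n,\ell)$ for all $n$ and $\ell$ (Theorem 3.3).

(ii) We prove that $2^\ell\binom n\ell\le N(n,\ell)\le2^{\ell^2}\binom n\ell$, and we obtain closed forms for $\ell\le3$ and $\ell=n-1$ (Theorem 4.2).

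(iii) We show that the Galois group is the full symmetric group whenever $n>\ell$ (Theorem 5.3). Thus one eigenvalue problem of order $N(n,\ell)$ solves a generic instance, and for $n\ge3$ finitely many smaller ones cannot replace it (Corollary 5.4).

Two tools used for (i) are known. One is the degeneration of the graph of a differential to a conic Lagrangian cycle, as in Ginsburg [9]; see [13] for related methods in optimization. The other is the desingularization of the conormal variety of symmetric matrices of bounded rank [10]. The new steps are a compactification of the Lagrange multipliers in two Lagrangian Grassmannians, and a deformation of the Lagrange function into a sum of log-determinants that preserves the count.

The paper is organized as follows. Section 2 relates $N(n,\ell)$ to eigenvalue problems. Section 3 proves the general formula, section 4 derives the bounds and closed forms, and section 5 determines the Galois group. Section 6 contains final remarks.

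**Notation.** Varieties are complex, and *generic* means outside a proper closed subvariety. Orthogonality refers to the bilinear form $\boldsymbol x^{\mathrm T}\boldsymbol y$. A subspace $K$ has *radical* $K\cap K^\perp$ and is *isotropic* if $K\subseteq K^\perp$. The range of $X$ is $\mathcal R(X)$. We write $\operatorname{Sym}(V)$ for the symmetric bilinear forms on $V$, and $\operatorname{Sym}_p=\operatorname{Sym}(\mathbb C^p)$. We put $[p]=\{1,\dots,p\}$, and $x_I$ is the sublist of $x=(x_1,\dots,x_p)$ indexed by $I$. Our references for intersection theory are [5, 7].

## 2. KKT points and the algebraic degree

Let $\mathbb S=\{X\in\mathbb C^{n\times\ell}:X^{\mathrm T}X=I_\ell\}$. This variety is smooth. For $n>\ell$ it is irreducible, because $SO_n(\mathbb C)$ acts transitively on it. A *KKT point* is an $X\in\mathbb S$ such that

$$AX+X\Lambda=-B\quad\text{for some }\Lambda\in\operatorname{Sym}_\ell.\tag{2.1}$$

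It is *nondegenerate* if the Hessian form

$$h(H)=\operatorname{tr}(H^{\mathrm T}AH)+\operatorname{tr}(H\Lambda H^{\mathrm T})\tag{2.2}$$

is nondegenerate on the tangent space $\{H:X^{\mathrm T}H+H^{\mathrm T}X=0\}$.

Let $\mathcal D$ be the vector space of complex data $(A,B)$. Let $\mathcal C\subset\mathcal D\times\mathbb S$ be the variety of KKT points, with projection $\pi:\mathcal C\to\mathcal D$. Solving (2.1) for $B$ gives

$$\mathcal C\cong\mathbb S\times\operatorname{Sym}_n\times\operatorname{Sym}_\ell.\tag{2.3}$$

Hence $\mathcal C$ is smooth and $\dim\mathcal C=\dim\mathcal D$. The map $\pi$ is a local isomorphism exactly at the nondegenerate KKT points. Generic data therefore have a fixed finite number $N=N(n,\ell)$ of KKT points, all nondegenerate. No data have more than $N$ nondegenerate KKT points.

**LEMMA 2.1.** *For $n\ge\ell\ge1$, we have $N(n,\ell)\ge2^\ell\binom n\ell$.*

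*Proof.* Let $A$ be diagonal with distinct entries. Then $\operatorname{tr}(X^{\mathrm T}AX)$ has $\binom n\ell$ critical manifolds. Each is a copy of the orthogonal group and is nondegenerate in the normal directions. By the singular value decomposition, a generic real linear function $\operatorname{tr}(X^{\mathrm T}B)$ has $2^\ell$ nondegenerate critical points on each copy. By the implicit function theorem, these continue to nondegenerate KKT points of $(A,\epsilon B)$ for small $\epsilon\ne0$. ∎

Define $\chi(\xi)=\prod_X(\xi-f(X))$, where $X$ runs over the $N$ KKT points. Its coefficients lie in the field $\mathbb Q(A,B)$ of rational functions of the data.

**PROPOSITION 2.2.** *Let $n>\ell$. Then $\chi$ is irreducible over $\mathbb C(A,B)$, and the following hold.*

(i) *For generic real data, the optimal value of (1.1) is the smallest real eigenvalue $\xi$ of the companion matrix of $\chi$, and the minimizer is $X=-\nabla_B\chi(\xi)/(2\chi'(\xi))$.*

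(ii) *Any matrix or regular pencil over $\mathbb C(A,B)$ that has the optimal value as an eigenvalue on a nonempty open set of real data has order at least $N$.*

*Proof.* Along a local branch $X(A,B)$, the critical value $v=f(X)$ satisfies

$$\nabla_Av=XX^{\mathrm T},\qquad\nabla_Bv=2X.\tag{2.4}$$

So distinct branches have generically distinct values. Since $\mathcal C$ is irreducible, monodromy permutes the branches transitively, and $\chi$ is irreducible.

Differentiating $\chi(v)=0$ gives the formula for $X$. In particular, real roots correspond to real KKT points, which proves (i). In (ii), the characteristic polynomial vanishes on a branch of $v$ and is therefore divisible by $\chi$. ∎

## 3. A formula for the algebraic degree

For a possibly empty list $x=(x_1,\dots,x_p)$, define

$$\sigma_k(x)=\sum_{\substack{K\subseteq[p]\\|K|=k}}\ \prod_{\substack{i,j\in K\\ i\le j}}\frac{x_i+x_j}{1-x_i-x_j}\prod_{\substack{i\in K\\ j\notin K}}\frac{x_i+x_j}{x_i-x_j},\qquad a(x)=\sum_{k=0}^p\sigma_k(x).\tag{3.1}$$

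Thus $\sigma_0=1$, and $\sigma_k=0$ for $k>p$.

Now let $x$ and $z$ be lists of length $\ell$. For $I\subseteq[\ell]$, put $y_i=x_i$ if $i\in I$ and $y_i=-x_i$ otherwise, and define

$$\mu_I(x)=a(x_I)\,a(-x_{I^c})\prod_{1\le i\le j\le\ell}\frac{1-y_i-y_j}{y_i+y_j},\tag{3.2}$$

$$b(x,z)=\sum_{I,J\subseteq[\ell]}\mu_I(x)\,\mu_J(z)\,\sigma_\ell(x_I,z_J),\tag{3.3}$$

where $(x_I,z_J)$ is the concatenated list. We shall express $N(n,\ell)$ through $a$ and $b$.

### 3.1. Limit cones

Let $Y$ be a smooth variety, and let $\mathcal L\subset T^*Y$ be closed and of pure dimension $\dim Y$. The *limit cone* $\mathcal L^0$ is the flat limit, as a cycle, of the fiberwise multiples $\delta\mathcal L$ as $\delta\to0$. The closure $\overline{\mathcal L}$ in the projective bundle $p:\mathbb P(T^*Y\oplus1)\to Y$ meets the hyperplane at infinity in $\mathbb P(\mathcal L^0)$. With $\zeta=c_1(\mathcal O(1))$, put

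$$\operatorname{seg}(\mathcal L)=p_*\Big(\sum_{i\ge0}\zeta^i\cap[\overline{\mathcal L}]\Big).$$

We use two standard properties [7, Chapters 4 and 10]. Both also hold equivariantly.

(S1) The class $\operatorname{seg}(\mathcal L)$ is the Segre class of $\mathcal L^0$. Segre classes are unchanged when a family of cones is specialized.

(S2) Call $\mathcal L_1,\dots,\mathcal L_r$ *independent* if, locally, there is a submersion $Y\to Y_1\times\dots\times Y_r$ such that $\mathcal L_i$ is pulled back from $Y_i$. Their fiberwise sum is then locally a product. Hence it is closed, its limit cone is the fiberwise sum of the $\mathcal L_i^0$, and its class is $\prod_i\operatorname{seg}(\mathcal L_i)$.

Identify $T^*\operatorname{Sym}_p$ with pairs $(\Sigma,\Gamma)$ of symmetric matrices through the covector $\operatorname{tr}(\Gamma\,d\Sigma)$. The conormal variety of the matrices of corank at least $k$ is [15]

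$$\mathcal N_k=\{(\Sigma,\Gamma):\Sigma\Gamma=0,\ \operatorname{rank}\Gamma\le k\le\operatorname{corank}\Sigma\}.$$

Let the diagonal torus act on $(\mathbb C^p)^*$ with weights $x_1,\dots,x_p$.

**LEMMA 3.1.** *Equivariantly, $\operatorname{seg}(\mathcal N_k)=\sigma_k(x)$. For $c\ne0$, the graph of $c\,d\log\det\Sigma$ has class $a(x)$.*

*Proof.* As in [10], $\mathcal N_k$ is the proper birational image of a vector bundle over $\operatorname{Gr}(k,p)$. Its fiber over a subspace $K$ consists of the pairs with $\Sigma\in\operatorname{Sym}(\mathbb C^p/K)$ and $\Gamma\in\operatorname{Sym}(K^*)$.

We localize at the coordinate subspaces [5]. The condition on $\Sigma$ contributes the weights $x_i+x_j$ with $\{i,j\}\cap K\ne\emptyset$. The tangent weights are $x_i-x_j$ with $i\in K$, $j\notin K$. The $\Gamma$-fiber has Segre class $\prod_{i\le j\in K}(1-x_i-x_j)^{-1}$. The sum is $\sigma_k(x)$.

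For the second claim, the multiples of the graph are given by $\Sigma\Gamma=\delta I_p$. So the limit is supported on $\{\Sigma\Gamma=0\}=\bigcup_k\mathcal N_k$. Near a generic point of $\mathcal N_k$, the function $\log\det\Sigma$ differs by a holomorphic function from $\log\det\Sigma'$, where $\Sigma'$ is a $k\times k$ Schur complement. The holomorphic term does not affect the limit. The remaining family $\Sigma'=\delta(\Gamma')^{-1}$ is smooth over the $\delta$-line. Thus every $\mathcal N_k$ occurs with multiplicity one. ∎

### 3.2. Deformation to log-determinants

For $V=\mathbb C^p$, let $\operatorname{LG}(V)$ be the variety of Lagrangian subspaces $L\subset V\oplus V^*$. It compactifies $\operatorname{Sym}(V)$ through $S\mapsto\operatorname{graph}(S)$.

Its torus-fixed points are the coordinate subspaces $L_I=V_I\oplus V^*_{I^c}$. The tangent weights at $L_I$ are the $y_i+y_j$ of (3.2). The graphs of symmetric forms on $L_I$ make up a chart, and these charts cover $\operatorname{LG}(V)$. If $\Sigma_1$ and $\Sigma_2$ are the diagonal blocks of such a form, then

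$$\dim(L\cap V)=\operatorname{corank}\Sigma_1,\qquad\det S=\pm\frac{\det\Sigma_1}{\det\Sigma_2}\quad\text{if }L=\operatorname{graph}(S).\tag{3.4}$$

The next lemma is the main step.

**LEMMA 3.2.** *Let $V=\mathbb C^\ell$ and $\mathcal Y=\operatorname{Sym}(V)\times\operatorname{LG}(V)$. On the open set where $G$ is invertible and $L=\operatorname{graph}(S)$, put $\varphi(G,L)=\operatorname{tr}(SG^{-1})$, and let $\mathcal G$ be the graph of $d\varphi$. Then $\mathcal G$ is closed in $T^*\mathcal Y$, its limit cone is Lagrangian, and*

$$\operatorname{seg}(\mathcal G)|_{(0,L_I)}=a(x)\,a(x_I)\,a(-x_{I^c}).\tag{3.5}$$

*Proof.* Define

$$\varphi_\epsilon=\epsilon^{-1}\log\det(I_\ell+\epsilon SG^{-1}),\qquad\varphi_0=\varphi.$$

Let $\mathcal F\subset T^*\mathcal Y\times\mathbb C^2$ be the closure of the set of triples $(\delta\,d\varphi_\epsilon,\epsilon,\delta)$. It is irreducible of dimension $\dim\mathcal Y+2$. Write covectors as $\operatorname{tr}(\Gamma\,dG)+\operatorname{tr}(P\,dS)$. On a dense subset of $\mathcal F$,

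$$P=\delta(G+\epsilon S)^{-1},\qquad\Gamma=-PSG^{-1}.$$

A covector of $\operatorname{LG}(V)$ at $L$ is a symmetric tensor in $L\otimes L$. For $\operatorname{tr}(P\,dS)$, this tensor has blocks $P$, $Z:=SP$, and $R:=SPS$. Hence $P,Z,R$ extend to regular functions on $T^*\mathcal Y$, and $P$ can be invertible only if $L$ is a graph. On all of $\mathcal F$ we have

$$GP+\epsilon Z=\delta I_\ell,\qquad Z^3=-R\Gamma GP.\tag{3.6}$$

If $\epsilon=0$ and $\delta\ne0$, then $G$ and $P$ are invertible. So the fiber of $\mathcal F$ over $(0,\delta)$ is exactly $\delta\mathcal G$, with multiplicity one. In particular, $\mathcal G$ is closed. On the fiber $\mathcal F_{00}$ over $(0,0)$, equation (3.6) shows that $Z$ is nilpotent.

We claim that $\dim\mathcal F_{00}\le\dim\mathcal Y$. We use an elementary fact.

($*$) Suppose $g$ vanishes on a prime divisor $E$ of a normal variety, and $u\ne0$ is a rational function. Then $g\,d\log u$ is regular at a generic point of $E$ and restricts to the zero form on $E$.

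Indeed, if $t$ is a local equation of $E$, then $d\log u$ is a multiple of $dt/t$ plus a regular form.

If the claim fails, the normalization of $\mathcal F$ has a prime divisor $E$ that maps finitely into $\mathcal F_{00}$. Put $\rho=\epsilon/\delta$. By (3.6), $\det(I_\ell+\epsilon SG^{-1})=\det(I_\ell-\rho Z)^{-1}$. Differentiating this identity, with $\epsilon$ variable, shows that the canonical one-form $\vartheta$ of $T^*\mathcal Y$ pulls back to

$$\vartheta=-\rho^{-1}d\log\det(I_\ell-\rho Z)-\operatorname{tr}(Z)\,d\log\epsilon.$$

The second term vanishes on $E$ by ($*$). So does the first if $\rho$ has a pole along $E$. Otherwise, nilpotency gives $\det(I_\ell-\rho Z)=1+\rho g$ with $g|_E=0$. The first term is then $-g(1+\rho g)^{-1}d\log(\rho g)$, and ($*$) applies again. Thus the symplectic form $d\vartheta$ vanishes on a subvariety of $T^*\mathcal Y$ of dimension $\dim\mathcal Y+1$. This is impossible, and the claim follows.

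By the claim, the divisors $\{\epsilon=0\}$ and $\{\delta=0\}$ of $\mathcal F$ have no common component. The first is therefore the closure of the family $\delta\mathcal G$. On it, $\vartheta=\operatorname{tr}(Z)\,d\log\varphi$, so ($*$) shows that $\mathcal G^0$ is Lagrangian.

Intersecting the two divisors in either order gives the same cycle [7, Theorem 2.4]. Hence $\mathcal G^0$ is the specialization of the limit cones of the graphs of $d\varphi_\epsilon$, $\epsilon\ne0$. By (S1), we may compute (3.5) with generic $\epsilon$.

The shear $S\mapsto S+G/\epsilon$ extends to an equivariant automorphism of $\mathcal Y$ that fixes $(0,L_I)$. After this change of variables, (3.4) gives

$$d\varphi_\epsilon=\epsilon^{-1}\big(d\log\det\Sigma_1-d\log\det\Sigma_2-d\log\det G\big)$$

in the chart at $L_I$. The three terms involve disjoint sets of coordinates. Now (S2) and Lemma 3.1 give (3.5). ∎

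### 3.3. The formula

**THEOREM 3.3.** *The rational functions $a(x)$ and $b(x,z)$ are regular at the origin. For all $n\ge\ell\ge1$, the number $N(n,\ell)$ is the coefficient of $x_1^{n-1}\cdots x_\ell^{n-1}$ in the Taylor expansion of*

$$\frac1{\ell!}\,a(x)\,b(x,0)\prod_{i=1}^\ell(1-x_i)^n\prod_{i\ne j}\frac{x_i-x_j}{1-x_i+x_j}.\tag{3.7}$$

*Proof.* Consider the smooth projective variety

$$M=\{(V,L_1,L_2):V\in\operatorname{Gr}(\ell,n),\ L_1\in\operatorname{LG}(V),\ L_2\in\operatorname{LG}(\mathbb C^\ell)\}.$$

Enlarge the data to triples $w=(G_1,G_2,\mathbb A)$ in $\mathcal W=\operatorname{Sym}_n\times\operatorname{Sym}_\ell\times\operatorname{Sym}_{n+\ell}$, and put $Y=M\times\mathcal W$. At a point of $Y$, we always restrict $G_1$ to $V$ and $\mathbb A$ to $V\oplus\mathbb C^\ell$.

For $i=1,2$, let $\mathcal L_i\subset T^*Y$ be the graph of $d\varphi(G_i,L_i)$. Let $\mathcal L_3$ be the conormal variety of the locus

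$$\dim\big((L_1\oplus L_2)\cap\operatorname{graph}(\mathbb A)\big)\ge\ell.$$

After a shear by $-\mathbb A$, (3.4) describes this locus locally by $\operatorname{corank}\Sigma_1\ge\ell$. The block $\Sigma_1$ depends submersively on $\mathbb A$, and restriction of forms to a subspace is surjective. Hence the three varieties are independent. Let $\mathcal L$ be their fiberwise sum.

Taking the $T^*M$-component of a covector defines a section $\psi$ of $T^*M\otimes\mathcal O(1)$ on $\overline{\mathcal L}$. We count its zeros over a generic $w$.

*Step 1: the finite zeros are the KKT points.* By Lemma 3.2, at every point of $\mathcal L$ the forms $G_i$ are invertible and $L_i=\operatorname{graph}(S_i)$. Put $\Sigma=\mathbb A-\operatorname{diag}(S_1,S_2)$. A point of $\mathcal L$ is then the differential, with $\Gamma$ held fixed, of

$$\operatorname{tr}(\Gamma\mathbb A)+\operatorname{tr}\big(S_1(G_1^{-1}-\Gamma_{11})\big)+\operatorname{tr}\big(S_2(G_2^{-1}-\Gamma_{22})\big),\qquad(\Sigma,\Gamma)\in\mathcal N_\ell.\tag{3.8}$$

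At a zero of $\psi$ we have $\Gamma_{ii}=G_i^{-1}$, so $\Gamma$ has rank exactly $\ell$. Near such a point, $\mathcal N_\ell$ is the locus where (3.8) is stationary with respect to $\Gamma$ of rank $\ell$. Thus $\psi=0$ is the Lagrange system for $\operatorname{tr}(\Gamma\mathbb A)$, with unknowns $(V,\Gamma)$, constraints $\Gamma_{ii}=G_i^{-1}$, and multipliers $S_i$.

Choose bases of $\mathbb C^n$ and $\mathbb C^\ell$ in which $G_1$ and $G_2$ are identity matrices. The constraints are submersive, and their solutions are

$$V=\mathcal R(X),\qquad\Gamma=\begin{bmatrix}X\\ I_\ell\end{bmatrix}\begin{bmatrix}X\\ I_\ell\end{bmatrix}^{\mathrm T},\qquad X\in\mathbb S.$$

If $[A,B]$ is the first block row of $\mathbb A$, then $\operatorname{tr}(\Gamma\mathbb A)$ equals $f(X)$ plus a constant. So $\psi$ has exactly $N$ finite zeros, all simple.

*Step 2: there are no zeros at infinity.* By Lemma 3.2 and (S2), $\mathcal L^0$ is conic and Lagrangian. It is therefore contained in the union of the conormal bundles of the strata of a Whitney stratification of $Y$. By Sard's theorem, $M\times\{w\}$ is transverse to every stratum for generic $w$. So no nonzero covector of $\mathcal L^0$ over $w$ has zero $T^*M$-component.

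It follows that $N$ is the degree of the top Chern class of $T^*M\otimes\mathcal O(1)$ on the fiber of $\overline{\mathcal L}$ over $w$. Expanding in powers of $\zeta$ and using (S2), we obtain

$$N=\int_Mc(T^*M)\operatorname{seg}(\mathcal L_1)\operatorname{seg}(\mathcal L_2)\operatorname{seg}(\mathcal L_3).\tag{3.9}$$

*Step 3: evaluation.* The $\mathcal L_i$ are induced by $GL_\ell\times GL_\ell$-invariant varieties over $\mathcal Y\times\mathcal Y\times\operatorname{Sym}_{2\ell}$. We may therefore integrate over the two Lagrangian Grassmannians by localization, with weights $x$ and $z$.

At the fixed point $(L_I,L_J)$, Lemma 3.2 gives the first two Segre classes. Lemma 3.1 and (3.4) give $\sigma_\ell(x_I,z_J)$ for the third. The cotangent Chern class divided by the tangent weights gives the last product in (3.2), once for $x$ and once for $z$.

The fiber integral is thus $a(x)a(z)b(x,z)$. This and $a$ are equivariant classes, hence power series, and $a(0)=1$. This proves the regularity assertion.

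Finally, set $z=0$ and let $x$ be the Chern roots of $V^*$. Then

$$N=\int_{\operatorname{Gr}(\ell,n)}c(T^*\operatorname{Gr})\,a(x)\,b(x,0),\qquad c(T^*\operatorname{Gr})=\frac{\prod_i(1-x_i)^n}{\prod_{i\ne j}(1-x_i+x_j)}.$$

The integral of a symmetric series $F$ over $\operatorname{Gr}(\ell,n)$ is the coefficient of $\prod_ix_i^{n-1}$ in $\frac1{\ell!}F\prod_{i\ne j}(x_i-x_j)$. This yields (3.7). ∎

*Remark 3.4.* For $\ell=1$, we find $a=1/(1-2x)$ and $b(x,0)=2/(1-2x)$, so (3.7) gives the classical value $2n$. For $\ell=2$, put $q=(1-2x_1)(1-2x_2)(1-x_1-x_2)$. Then

$$a=\frac{1-x_1-x_2+4x_1x_2}{q},\qquad b(x,0)=\frac4{(1-x_1)(1-x_2)}+\frac{8(x_1+x_2)}{q},$$

and (3.7) gives $4(n-1)^2$. The next section confirms both values by an independent argument.

## 4. Bounds and closed forms

We now homogenize (2.1) directly. Consider pairs $(U,U')\in\operatorname{Gr}(\ell,n+\ell)\times\operatorname{Gr}(\ell,n)$. Let the columns of $\left[\begin{smallmatrix}X\\ Q\end{smallmatrix}\right]$ be a basis of $U$, with $Q\in\mathbb C^{\ell\times\ell}$, and impose

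$$\mathcal R(X)\subseteq U',\quad\mathcal R(AX+BQ)\subseteq U',\quad X^{\mathrm T}X=Q^{\mathrm T}Q,\quad X^{\mathrm T}BQ=Q^{\mathrm T}B^{\mathrm T}X.\tag{4.1}$$

Where $Q$ is invertible, we may take $Q=I_\ell$. Then $U'=\mathcal R(X)$, and (4.1) defines the KKT points with their multiplicities.

**LEMMA 4.1.** *Let $\ell\le3$ or $\ell=n-1$. For generic $(A,B)$, every solution of (4.1) has $Q$ invertible.*

*Proof.* Suppose $k=\dim\ker Q\ge1$. Put $c=\dim\ker X$, and write the nullity of $X^{\mathrm T}X$ as $k+c+e$. The radicals of $\mathcal R(X)$ and $\mathcal R(Q)$ have dimensions $s=k+e$ and $r=c+e$. They contain $K=X\ker Q$ and $K'=Q\ker X$, respectively.

*The case $\ell\le3$.* We bound the dimension of the set of solutions $(U,U',A,B)$ with given $k,c,e$.

The space $U$ is determined by $\mathcal R(X)$, $\mathcal R(Q)$, $K$, $K'$, and an isometry $\mathcal R(X)/K\to\mathcal R(Q)/K'$. Subspaces with an $s$-dimensional radical have codimension $\binom{s+1}2$ in their Grassmannian. The isometry depends on $\binom{\ell-k-c}2+\binom{e+1}2$ parameters. Adding up, $U$ depends on at most

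$$d_1=n\ell-\tbinom{\ell+1}2-c(n-\ell)-c^2-k^2+kc-\tbinom{e+1}2$$

parameters.

Fix $U$. The matrix $Z=AX+BQ$ has range in $U'$, and $X^{\mathrm T}Z$ is symmetric. Let $\rho$ be the rank of the pairing between $U'/\mathcal R(X)$ and the radical of $\mathcal R(X)$. Then $U'$ depends on at most $c(n-\ell)-(s-\rho)(c-\rho)$ parameters. The vectors $\boldsymbol u$ with $X\boldsymbol u\perp U'$ form a space of dimension $s+c-\rho$. So, given $U'$, the matrix $Z$ depends on $\binom{\ell+1}2+\binom{s+c-\rho}2$ parameters. Since

$$\tbinom{s+c-\rho}2-(s-\rho)(c-\rho)=\tbinom s2+\tbinom c2-\tbinom\rho2,$$

the pair $(U',Z)$ depends on at most

$$d_2=c(n-\ell)+\tbinom{\ell+1}2+\tbinom s2+\tbinom c2$$

parameters.

Next, symmetry of $X^{\mathrm T}BQ$ imposes $\binom\ell2-\binom k2-\binom c2$ independent conditions on $B$. Subject to these, $AX+BQ$ can be any $Z$ with $X^{\mathrm T}Z$ symmetric. To see this, let $BQ$ equal $Z$ on $\ker X$ and vanish on a complement containing $\ker Q$. Then $X^{\mathrm T}BQ=0$, and $AX=Z-BQ$ has a symmetric solution $A$.

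These matrices $Z$ form a space of dimension $n\ell-\binom\ell2+\binom c2$. Hence fixing $(U,U',Z)$ imposes $d_3=n\ell-\binom k2$ conditions on $(A,B)$. Altogether,

$$d_1+d_2-d_3=(k-1)(r-1)-1-\tbinom c2.$$

The radical of $\mathcal R(Q)$ is isotropic in $\mathbb C^\ell$, so $r\le1$. The displayed number is therefore negative, and generic data admit no such solution.

*The case $n=\ell+1$.* Fix $B$ such that $T=BB^{\mathrm T}$ has distinct eigenvalues. Then no eigenvector of $T$ is isotropic.

Put $K^+=\mathcal R(X)^\perp$, which has dimension $c+1$. The radicals lie in the orthogonal complements, so $c+e\le k$ and $k+e\le c+1$. Thus $e=0$ and $k\in\{c,c+1\}$. The last equation in (4.1) gives $B^{\mathrm T}K\subseteq\mathcal R(Q)^\perp$ and $BK'\subseteq K^+$.

If $k=c$, then $\mathcal R(Q)^\perp=K'$ and $TK\subseteq BK'\subseteq K^+$. If $k=c+1$, then $K^+=K$ and $K'$ has codimension one in $\mathcal R(Q)^\perp$. In both cases, $\dim(K+TK)\le k+1$.

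Hence there is $\boldsymbol y\ne0$ with $\boldsymbol y,T\boldsymbol y,\dots,T^{k-1}\boldsymbol y\in K$, because each successive membership is at most one linear condition. As $K$ contains no eigenvector of $T$, these vectors form a basis of $K$, and $K^+=\operatorname{span}(\boldsymbol y,\dots,T^c\boldsymbol y)$.

The relation $K\perp K^+$ says that $\boldsymbol y^{\mathrm T}T^i\boldsymbol y=0$ for $0\le i<k+c$. In an orthonormal eigenbasis of $T$, these are independent linear equations in the squares of the coordinates. So the line spanned by $\boldsymbol y$ depends on at most $n-1-k-c$ parameters.

Let $\boldsymbol v\in K^+$ be a normal vector of the hyperplane $U'$. We claim that $\boldsymbol v\in K$. This is clear if $k=c+1$. If $k=c$, then $\boldsymbol v$ is orthogonal to $K$ and to $BK'\subseteq U'$, hence to $K+TK=K^+$. So $\boldsymbol v$ lies in the radical of $\mathcal R(X)$, which is $K$.

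It follows that $\boldsymbol v^{\mathrm T}BQ=0$, and therefore $A\boldsymbol v\in K^+$. This imposes $n-c-1$ conditions on $A$. The two lines spanned by $\boldsymbol y$ and $\boldsymbol v$ depend on at most $n-c-2$ parameters. So generic $A$ admits no such solution. ∎

Let $s_\lambda$ denote the Schur polynomials in $\ell$ variables, and let $\|\cdot\|$ be the norm in which they are orthonormal. Put $\kappa=(\ell-1,\dots,1,0)$. Then $\|s_\kappa s_\lambda\|^2$ is a sum of squares of Littlewood–Richardson coefficients.

**THEOREM 4.2.** *For $n>\ell\ge1$,*

$$N(n,\ell)\le2^\ell\sum_{n-\ell\ge\lambda_1\ge\dots\ge\lambda_\ell\ge0}\|s_\kappa s_\lambda\|^2\le2^{\ell^2}\binom n\ell.\tag{4.2}$$

*The first inequality is an equality if $\ell\le3$ or $\ell=n-1$. In particular,*

$$N(n,1)=2n,\qquad N(n,2)=4(n-1)^2,\qquad N(n,n-1)=4^{n-1},$$

$$N(n,3)=8\binom n3+32\binom{n-1}3+40\binom{n-2}3.$$

*Proof.* The system (4.1) is the vanishing of a section of

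$$\operatorname{Hom}(U,\mathbb C^n/U')^{\oplus2}\oplus(U^*\otimes U^*).$$

This bundle is globally generated, and its rank equals the dimension of the base. Its top Chern number therefore bounds the number of isolated zeros [7, section 12.2]. By Lemma 4.1, it equals $N$ in the stated cases.

Let $u_1,\dots,u_\ell$ be the Chern roots of $U^*$, and put $\varpi=u_1\cdots u_\ell$. Since $s_\kappa=\prod_{i<j}(u_i+u_j)$, the last summand has top Chern class

$$\prod_{i,j}(u_i+u_j)=2^\ell\varpi^\ell s_\kappa(u)s_\kappa(u^{-1}).$$

By the dual Cauchy identity and Schubert duality, integrating the top Chern classes of the first two summands over $U'$ gives

$$\sum_\lambda s_\lambda(u)s_{\lambda^c}(u)=\varpi^{n-\ell}\sum_\lambda s_\lambda(u)s_\lambda(u^{-1}).$$

Here $\lambda^c$ is the complement of $\lambda$ in the $\ell\times(n-\ell)$ rectangle. Integration over $U$ takes the scalar product with $\varpi^n$, which gives the middle expression in (4.2). The last inequality holds because $\|\cdot\|$ is the $L^2$ norm on the unitary group, where $|s_\kappa|\le2^{\ell(\ell-1)/2}$.

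It remains to evaluate the sums. For $\ell=1$, each of the $n$ terms equals 1. For $\ell=2$, the $n-1$ terms with $\lambda_1=\lambda_2$ equal 1 and all others equal 2. For $\ell=n-1$, Pieri's rule gives $\binom\ell j$ for $\lambda=(1^j)$, so the sum is $2^\ell$.

For $\ell=3$, put $\alpha=\lambda_1-\lambda_2$ and $\beta=\lambda_2-\lambda_3$. The Littlewood–Richardson rule gives

$$\|s_\kappa s_\lambda\|^2=1+2\cdot\mathbf 1_{\alpha\ge1}+2\cdot\mathbf 1_{\beta\ge1}+\mathbf 1_{\alpha\ge2}+\mathbf 1_{\beta\ge2}+3\cdot\mathbf 1_{\alpha,\beta\ge1}.$$

There are $\binom{n-i-j}3$ partitions with $\alpha\ge i$ and $\beta\ge j$, and the formula follows. ∎

For example, the sizes $(5,2)$, $(5,3)$, and $(10,3)$ tested in [19, Table 3] have degrees 64, 248, and 5888.

**COROLLARY 4.3.** *For fixed $\ell$ and all large $n$, $N(n,\ell)$ is a quasi-polynomial in $n$ of degree $\ell$.*

*Proof.* Write the coefficient in Theorem 3.3 as a residue, and substitute $x_i=t_i/(1+t_i)$. Then $N(n,\ell)$ is the coefficient of $(t_1\cdots t_\ell)^{n-1}$ in a rational series that does not depend on $n$. So its generating function is D-finite [12].

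This function has integer coefficients, and its radius of convergence is 1 by Lemma 2.1 and (4.2). A D-finite function has no natural boundary. By the Pólya–Carlson theorem [3], it is therefore rational, with poles at roots of unity. The two bounds determine the degree. ∎

## 5. The Galois group

A large degree does not by itself rule out small eigenvalue problems. The balanced problem has $2^n$ KKT points, yet one decomposition of order $n$ produces them all. We now show that the unbalanced problem has no such structure.

Throughout this section, $n>\ell$. The Galois group of $\chi$ over $\mathbb C(A,B)$ is the monodromy group of $\pi$ [11]. Let $\mathcal H\subset\mathcal C$ be the hypersurface of degenerate KKT points.

**LEMMA 5.1.** *The hypersurface $\mathcal H$ is irreducible. At a generic point of $\mathcal H$,*

(i) *the kernel of the Hessian is spanned by one matrix $H$, and $H^{\mathrm T}H$ is nonsingular with distinct eigenvalues;*

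(ii) *$\pi$ is a fold, that is, it has the local form $(t,w')\mapsto(t^2,w')$.*

*Proof.* By homogeneity under $SO_n(\mathbb C)$, it suffices to work at $X_0=[I_\ell,0]^{\mathrm T}$. Tangent vectors there are $H=\left[\begin{smallmatrix}K\\ J\end{smallmatrix}\right]$ with $K$ skew-symmetric. With $S=A_{11}+\Lambda$,

$$h(H)=\operatorname{tr}(K^{\mathrm T}SK)+2\operatorname{tr}(J^{\mathrm T}A_{21}K)+\operatorname{tr}(J^{\mathrm T}A_{22}J)+\operatorname{tr}(J\Lambda J^{\mathrm T}).\tag{5.1}$$

By (2.3), the matrices $S,A_{21},A_{22},\Lambda$ are free parameters. Let $F$ be the determinant of this form.

At $A_{21}=0$, $F$ is a constant multiple of $F_1F_2$, where

$$F_1=\prod_{i<j}\big(\lambda_i(S)+\lambda_j(S)\big),\qquad F_2=\prod_{i,j}\big(\lambda_i(A_{22})+\lambda_j(\Lambda)\big).$$

Both are irreducible, except that $F_1=1$ for $\ell=1$. Indeed, any factor is preserved up to a scalar under conjugation by the connected special orthogonal groups. On diagonal matrices, these groups permute the displayed linear factors transitively. This proves irreducibility for $\ell=1$.

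For $\ell\ge2$, a proper factorization of $F$ must restrict to $F_1\cdot F_2$. Now $F$ is homogeneous when $S,A_{21},A_{22},\Lambda$ have weights $2,1,0,0$. The factor restricting to $F_2$ has weight zero, so it equals $F_2$.

But take $S=-I_\ell$ and $A_{21}=\boldsymbol e_1\boldsymbol e_2^{\mathrm T}$, with $A_{22}$ and $\Lambda$ of the form $\operatorname{diag}(0,1,\dots,1)$. Then $F_2=0$. The Schur complement of the $K$-block in (5.1) is positive definite, so $F\ne0$. Hence $F$ is irreducible.

Conditions (i) and (ii) are open, so one example of each suffices.

For (i), take $S=\operatorname{diag}(s_1,\dots,s_\ell)\succ0$, $A_{21}=\boldsymbol e_1[s_1,\dots,s_\ell]$, and $A_{22}=\operatorname{diag}(0,\alpha,\dots,\alpha)$. Eliminating $K$ leaves a quadratic form in the first row of $J$ that can be prescribed freely through $\Lambda$. Choose its kernel to be spanned by the all-ones vector $\boldsymbol 1$, and take $\alpha$ large. The Hessian then has a one-dimensional kernel, with

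$$K_{ij}=\frac{s_j-s_i}{s_i+s_j},\qquad H^{\mathrm T}H=K^{\mathrm T}K+\boldsymbol 1\boldsymbol 1^{\mathrm T}.$$

As $s_{i+1}/s_i\to\infty$, the matrix $K$ tends to $[\operatorname{sign}(j-i)]$. The limit has the distinct eigenvalues $(1+\omega)/(1-\omega)$, where $\omega^\ell=-1$. None of its eigenvectors $(\omega^i)_i$ is orthogonal to $\boldsymbol 1$. Both properties persist for large ratios.

Thus the nonzero eigenvalues of $K^{\mathrm T}K$ are double, zero is at most simple, and $\boldsymbol 1$ has a nonzero component in each eigenspace. Strict interlacing for a rank-one update gives (i).

For (ii), take diagonal $\Lambda$ and

$$A=\operatorname{diag}(\theta_1,\dots,\theta_n)+\gamma(\boldsymbol e_1\boldsymbol e_{\ell+1}^{\mathrm T}+\boldsymbol e_{\ell+1}\boldsymbol e_1^{\mathrm T}).$$

Let $\Lambda_{11}=-\theta_{\ell+1}$, let the other diagonal parameters be generic, and let $\gamma\ne0$ be small. The kernel of (5.1) is spanned by $\boldsymbol e_{\ell+1}\boldsymbol e_1^{\mathrm T}$.

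On $\mathbb S$ we have $f(X)-f(X_0)=h(X-X_0)$. Replacing the first column of $X_0$ by $\cos t\,\boldsymbol e_1+\sin t\,\boldsymbol e_{\ell+1}$ therefore changes $f$ by $-\gamma t^3+O(t^4)$. The cubic term is nonzero and $B$ supplies all linear perturbations, so $\pi$ is a fold. ∎

**LEMMA 5.2.** *The closure $\mathcal B$ of $\pi(\mathcal H)$ is a hypersurface. The local monodromy around a generic point of $\mathcal B$ is a transposition.*

*Proof.* The first statement follows from Lemma 5.1(ii). Let $w\in\mathcal B$ be generic. Every degenerate KKT point $X$ over $w$ is then generic in $\mathcal H$. Linearizing the KKT equations shows that the tangent hyperplane of $\mathcal B$ at $w$ has normal vector

$$(XH^{\mathrm T}+HX^{\mathrm T},\,2H).\tag{5.2}$$

First, there is only one such $X$. If $X_1$ and $X_2$ are two, then (5.2) shows that they share the same $H$ after scaling. Moreover, $\Delta=X_1-X_2$ satisfies $\Delta H^{\mathrm T}+H\Delta^{\mathrm T}=0$, so $\Delta=H\Omega$ with $\Omega$ skew-symmetric. Since $H$ is tangent at both points, $\Omega$ commutes with $H^{\mathrm T}H$. By Lemma 5.1(i), $\Omega$ is a polynomial in $H^{\mathrm T}H$. It is therefore symmetric, and so zero.

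Second, no branch escapes to infinity at $w$. Take local coordinates $(w_1,w')$ with $\mathcal B=\{w_1=0\}$. Each branch $\widetilde X$ is meromorphic in $(t,w')$, where $w_1$ is a power of $t$.

Suppose $\widetilde X$ has a pole along $t=0$. By (2.4), the gradient of its critical value $v$ has a pole of some order $j>0$. The leading coefficient of this gradient is normal to $\mathcal B$. Indeed, differentiation in $w'$ neither creates a pole nor raises its order, whereas differentiation in $w_1$ raises the order of any pole of $v$.

Comparing (2.4) with (5.2), we get $t^j\widetilde X\to cH$ with $c\ne0$. But $t^{2j}\widetilde X^{\mathrm T}\widetilde X=t^{2j}I_\ell\to0$, which contradicts $H^{\mathrm T}H\ne0$.

So all branches converge. Two meet at the fold, and the others are unramified. ∎

**THEOREM 5.3.** *For $n>\ell\ge1$, the Galois group of $\chi$ over $\mathbb C(A,B)$, and hence over $\mathbb Q(A,B)$, is the symmetric group on $N(n,\ell)$ letters.*

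*Proof.* The transpositions in the monodromy group generate a normal subgroup. Call its orbits *blocks*. A transitive group generated by transpositions is the symmetric group, so it suffices to show that there is only one block.

For $j\ge1$ and a KKT point $X$ of the data $w$, let $g_j(w,X)$ be the sum of $f(X')^j$ over the block of $X$. Monodromy permutes the blocks, so $g_j$ is a rational function on $\mathcal C$. Scaling $w$ does not move the KKT points, so $g_j$ is homogeneous in $w$.

Let $q(w)$ be a homogeneous common denominator of the coefficients of $\chi$. Then $g=q^jg_j$ is integral over the polynomial ring of $\mathcal D$. It is therefore regular on the smooth variety $\mathcal C$.

Consider the partial derivatives of $g$ of all orders with respect to $w$. They are regular off $\mathcal H$, where $\pi$ is a local isomorphism. At a generic point of $\mathcal H$, the two branches that meet lie in the same block, by Lemma 5.2. So there $g$ is the pullback of a holomorphic function of $w$, and its derivatives are again regular. Being regular outside codimension two, they are regular on all of $\mathcal C$.

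Derivatives of high order are homogeneous of negative degree. By (2.3), a regular function on $\mathcal C$ is a polynomial in $(A,\Lambda)$, so these derivatives vanish. Hence $g$ is locally a polynomial in $w$. Since $\mathcal C$ is irreducible, it is the same polynomial on every branch.

Thus all blocks have the same power sums of critical values, and hence the same critical values. These values are generically distinct, so there is only one block. ∎

**COROLLARY 5.4.** *Let $n>\ell\ge1$ and $n\ge3$. There is a set of rational data $(A,B)$, dense among the real data, with the following property. The optimal value of (1.1) is an eigenvalue of a rational matrix of order $N(n,\ell)$. It cannot be obtained from rational numbers by finitely many arithmetic operations, radicals, and exact solutions of eigenvalue problems of smaller order.*

*Proof.* By Theorem 5.3 and Hilbert's irreducibility theorem [17, Chapter 3], the specialization of $\chi$ has Galois group $S_N$ for a dense set of rational data. Proposition 2.2 gives the first assertion.

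By Lemma 2.1, $N\ge6$. A computation of the stated kind takes place in a tower of Galois extensions starting at $\mathbb Q$. The group of each step is either solvable or a subgroup of $S_{N-1}$.

Each step replaces the Galois group of $\chi$ by a normal subgroup, and the quotient is a quotient of the group of that step. Every nontrivial normal subgroup of $S_N$ or $A_N$ contains $A_N$. The subgroup cannot be trivial, because $A_N$ is not solvable and $N!/2>(N-1)!$. So the Galois group always contains $A_N$, and $\chi$ has no root in the tower. ∎

The corollary also covers eigenvectors, singular value decompositions, and polar factors of matrices of order less than $N(n,\ell)$, since these come from eigenvalues by arithmetic operations and square roots. In particular, for such data the SCF iteration of [19], started at a rational point and using eigenbases computed in this way, never reaches the optimum in finitely many steps.

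## 6. Conclusions

In this paper, we have determined how large an eigenvalue problem must be to solve the generic unbalanced Procrustes problem exactly. The order $2n$ of the trust-region subproblem becomes $4(n-1)^2$ for two columns, a cubic in $n$ for three columns, and $4^{n-1}$ for $n-1$ columns. In general it is the coefficient in Theorem 3.3. The Galois group is the full symmetric group, so for $n\ge3$ a finite sequence of smaller eigenvalue problems cannot do the same work.

These results concern exact solutions for generic data. They do not limit the speed of iterative approximation, and structured data may have smaller degree. The matrix in Proposition 2.2 shows that the order $N(n,\ell)$ is attained, but we have not given an efficient or numerically stable way to form such a matrix. That problem remains open, and $\ell=2$ is the natural first case.
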